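\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\G}{\mathsf{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\E}{E}
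\DeclareMathOperator{\rk}{rk}

\title{Efficient estimation of the Poisson intensity parameter of a Gibbs point process with unknown interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the Poisson intensity parameter of a stationary Gibbs point process in $\R^d$, $d\geq2$, can be estimated when only a bound on the range of the interaction is known. At every ergodic Gibbs measure, with no mixing or uniqueness assumption, we identify the exact local asymptotic minimax risk and construct a conditional likelihood estimator which attains it. The answer is not the classical semi-parametric information bound. At a Poisson process the optimal variance is always strictly larger, by a factor which grows exponentially with the intensity. In the same limit, the efficiency of the ratio estimator of Coeurjolly and Morsli tends to one.
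\end{abstract}

\section{Introduction}

Gibbs point processes are the standard models for patterns of interacting points, see \cite{MW,Der}. A stationary Gibbs model in $\R^d$ is specified by its Papangelou conditional intensity, which we write as
\begin{equation}\label{eq:model}
\lambda(u,\bx)=\beta\,\widetilde\lambda(u,\bx),\qquad \widetilde\lambda(u,\emptyset)=1 .
\end{equation}
The number $\beta>0$ is the Poisson intensity parameter, or activity. Coeurjolly and Morsli \cite{CM} showed that $\beta$ can be estimated at the parametric rate when all that is known about $\widetilde\lambda$ is that its range is at most $R$. Their estimator is the number of points without a neighbour within distance $R$, divided by the volume left uncovered by the balls of radius $R$ around the points (see also \cite{LB}). It discards most of the pattern, and its variance is at least inversely proportional to the probability of an empty ball. This raises the question of what ignoring the interaction really costs, and of which estimator is best.

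We answer this question in the full generality of \cite{CM}, for $d\geq2$. Join two points when their distance is at most $R$. Let $K$ be the number of connected components of this graph and $\cT$ the list of its cliques, each recorded up to translation. We prove that the optimal asymptotic variance is $\beta^2/J$, where $J$ is the conditional variance of $K$ given $\cT$, per unit volume. It is attained by a likelihood conditional on $\cT$. Two lines of work are close to this result.

The first concerns optimal inference for Gibbs models. For parametric interactions, optimality of maximum likelihood under weak dependence goes back to \cite{Mase}, its consistency in general is proved in \cite{DL}, and the choice of Takacs--Fiksel weights is studied in \cite{CGKW}. Non-parametric pair interactions are estimated in \cite{BCC}. For the model \eqref{eq:model} we know of no earlier efficiency bound. Our estimator combines two classical ideas, the removal of nuisance parameters by conditioning \cite{And} and the coding method \cite{Bes}. That conditional centring can replace mixing is known from \cite{JK}.

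The second concerns information bounds which cannot be attained. Ritov and Bickel \cite{RB} and Robins and Ritov \cite{RR} showed, for independent data, that this may happen when the nuisance parameter is not smooth. We borrow from this literature the use of rapidly oscillating random nuisance parameters. The mechanism here is geometric. The classical bound projects the score for $\log\beta$ on \emph{linear} statistics of $\cT$. But $\cT$ also reveals which edges form cycles, since their vectors sum to zero. Oscillating interactions act as hidden spins, and averaging over the spins creates effective interactions along cycles of any length. As in Mayer's expansion \cite{Rue}, these factorize over $2$-connected components. We show that they supply exactly the missing directions.

Section~\ref{sec:back} sets up the model. The estimator and the main theorem are in Section~\ref{sec:est}. In Section~\ref{sec:poisson} we compare the optimal variance with the classical bound and with that of \cite{CM}. The proofs of the theorems are given in the appendices.

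\section{Background and assumptions}\label{sec:back}

\subsection{Basic definitions and tools}

Throughout, $d\geq2$ and $R>0$ are fixed, $\Lambda_n=[0,n]^d$, and $b_R$ is the volume of the ball $B(0,R)$. We write $n(\bx)$ for the number of points of a configuration, $\bx_\Lambda$ for its restriction to $\Lambda$, and $P_\Lambda$ for the law of $\bX_\Lambda$ under $P$. Unless otherwise stated, densities and null sets refer to the unit rate Poisson process.

The graph of a finite configuration $\bx$ joins the points at distance at most $R$, and $K(\bx)$ is its number of components. If $\bx\subset\Lambda_\ell$ and $\ell\geq R$, then $K(\bx)\leq c\,\ell^d$. A \emph{clique} is a finite set of at least two points with diameter at most $R$. Its \emph{shape} is the translate whose lexicographically first point is $0$. We let $\cT(\bx)$ be the counting measure of the shapes of all cliques contained in $\bx$.

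For almost every $\bx$, the points of $\bx$ are linearly independent over $\mathbb Q$. Then
\begin{equation}\label{eq:rank}
n(\bx)-K(\bx)=\rk\cT(\bx),
\end{equation}
where $\rk\cT$ is the dimension over $\mathbb Q$ of the span of the edge vectors listed in $\cT$. Indeed, the edges of a spanning forest form a basis.

\subsection{The model}

We assume that $\lambda$ is translation invariant, satisfies \eqref{eq:model}, and depends on $\bx$ only through $\bx_{B(u,R)}$. By the Ripley--Kelly theorem \cite{RK}, this amounts to giving $\beta$ and a measurable, translation invariant function $w\geq0$ on cliques. Put
\[
f(\bx\mid\by)=\beta^{n(\bx)}\prod_{T\subset\bx\cup\by,\ T\cap\bx\neq\emptyset}w(T),\qquad f(\bx)=f(\bx\mid\emptyset),
\]
where $T$ runs over cliques. A process $\bX$ is Gibbs if, for each bounded $\Lambda$, the law of $\bX_\Lambda$ given $\bX_{\Lambda^c}$ has density proportional to $f(\cdot\mid\bX_{\Lambda^c})$. These are the DLR equations. They are equivalent to the Georgii--Nguyen--Zessin (GNZ) formula
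\[
\E\sum_{u\in\bX}h(u,\bX\setminus u)=\E\int h(u,\bX)\lambda(u,\bX)\,\dd u,\qquad h\geq0,
\]
with $\lambda(u,\bx)=f(\{u\}\mid\bx)$. Every bounded set is then empty with positive probability.

The model $\cG$ is the set of laws of all such stationary processes, with $\beta$ and $w$ arbitrary. It contains the Strauss, hard-core, triplets, Geyer and finite range Lennard-Jones processes, in all their stationary phases.

Let $N_\Lambda$ be the number of isolated points of $\bX$ in $\Lambda$, let $V_\Lambda=|\{u\in\Lambda:\bX_{B(u,R)}=\emptyset\}|$, and let $p=P(\bX_{B(0,R)}=\emptyset)$. It is shown in \cite{CM} that $\E N_\Lambda=\beta\E V_\Lambda$ and that, along growing cubes, $|\Lambda|^{-1}\Var(N_\Lambda-\beta V_\Lambda)\to p^2\sigma^2$, where
\begin{equation}\label{eq:sigma}
\sigma^2=\frac\beta p+\frac{\beta^2}{p^2}\int_{B(0,R)}P\big(\bX_{B(0,R)\cup B(v,R)}=\emptyset\big)\,\dd v .
\end{equation}
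For ergodic $P$, this is the asymptotic variance of the ratio estimator $N_\Lambda/V_\Lambda$.

We localize with the total variation neighbourhoods
\[
\cU_r(P)=\{Q\in\cG:\ \|Q_{\Lambda_r}-P_{\Lambda_r}\|_{TV}<1/r\}.
\]
Since $N_{\Lambda_1}$ and $V_{\Lambda_1}$ are bounded and local, $\beta=\beta(P)$ is determined by $P$, and $\sup_{Q\in\cU_r(P)}|\beta(Q)-\beta(P)|\to0$ as $r\to\infty$.

\section{Efficient estimator of $\beta$}\label{sec:est}

\subsection{Definition}

A \emph{cell} of side $\ell>2R$ is a translate of $D=[0,\ell)^d$. Its \emph{interior} is the corresponding translate of $D^\circ=(R,\ell-R)^d$, and the rest is its \emph{collar}. We split a configuration in $D$ as $\bz=\bx\cup\by$, with $\bx$ in the interior and $\by$ in the collar, and we set
\[
S(\bz)=(\by,\cT(\bz)).
\]
Let $q(k\mid s)$ be the conditional probability of $K=k$ given $S=s$ for the unit rate Poisson process on $D$. Let $q_\theta(k\mid s)$ be the probability proportional to $e^{\theta k}q(k\mid s)$, with mean $m_\theta(s)$ and variance $v_\theta(s)$. These functions do not involve $w$.

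\begin{proposition}\label{prop:cond}
Let $P\in\cG$ and $\theta=\log\beta(P)$. Consider disjoint cells of side $\ell$. Let $\bZ_i$ be the configuration in the $i$-th cell, translated back to $D$, let $K_i=K(\bZ_i)$ and $S_i=S(\bZ_i)$, and let $\bY$ be the configuration outside the interiors. Given $\bY$ and all the $S_i$, the $K_i$ are independent with laws $q_\theta(\cdot\mid S_i)$.
\end{proposition}

\begin{proof}
A clique which meets the interior of a cell lies in that cell. Given $\bY$, the interiors are thus independent. In a cell with collar $\by$, the interior has the law $\gamma_\by$ with density proportional to $f(\bx\mid\by)=f(\bz)/f(\by)$. By \eqref{eq:rank}, this is $\beta^{K(\bz)}$ times a function of $S(\bz)$.
\end{proof}

Suppose that $\bX$ is observed in $\Lambda_n$. Choose $\ell_n\to\infty$ with $\ell_n=o(\sqrt n)$, and place $\lfloor n/\ell_n\rfloor^d$ disjoint cells of side $\ell_n$ in $\Lambda_n$. We define $\widehat\beta_n=\exp\widehat\theta_n$, where $\widehat\theta_n$ solves the conditional likelihood equation
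\begin{equation}\label{eq:est}
\sum_i\{K_i-m_\theta(S_i)\}=0 .
\end{equation}
If there is no unique solution we take $\widehat\theta_n=0$. We also put $\mathcal V_n(\theta)=\sum_iv_\theta(S_i)$.

\subsection{Asymptotic properties}

For $P\in\cG$ let
\[
J_\ell(P)=\ell^{-d}\,\E\Var\big(K(\bX_D)\mid S(\bX_D)\big).
\]
Fix a loss function $\varphi\geq0$ which is bounded, continuous, even, and nondecreasing on $[0,\infty)$. The risk of an estimator $\widetilde\beta_n$ based on $\bX_{\Lambda_n}$ is
\[
\cR_n(\widetilde\beta_n,Q)=\E_Q\varphi\big(|\Lambda_n|^{1/2}(\widetilde\beta_n-\beta(Q))\big).
\]
We denote by $\G$ a standard Gaussian variable, and use the convention $1/\infty=0$.

\begin{theorem}\label{thm:main}
Let $P\in\cG$ be ergodic and $\beta=\beta(P)$.

\noindent(i) The limit $J=\lim_{\ell\to\infty}J_\ell(P)=\sup_\ell J_\ell(P)$ exists in $[\beta^2/\sigma^2,\infty]$.

\noindent(ii) Under $P$,
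\[
|\Lambda_n|^{1/2}(\widehat\beta_n-\beta)\stackrel d\longrightarrow\mathcal N(0,\beta^2/J),\qquad
\mathcal V_n(\widehat\theta_n)^{1/2}(\widehat\theta_n-\log\beta)\stackrel d\longrightarrow\mathcal N(0,1).
\]

\noindent(iii) The maximal risk of $\widehat\beta_n$ satisfies
\[
\lim_{r\to\infty}\limsup_{n\to\infty}\sup_{Q\in\cU_r(P)}\cR_n(\widehat\beta_n,Q)=\E\varphi\big(\beta\G/\sqrt J\big).
\]

\noindent(iv) For every $r>0$ and every sequence of estimators $\widetilde\beta_n$,
\[
\liminf_{n\to\infty}\sup_{Q\in\cU_r(P)}\cR_n(\widetilde\beta_n,Q)\geq\E\varphi\big(\beta\G/\sqrt J\big).
\]
\end{theorem}

The theorem covers critical points and phase coexistence, and we do not exclude $J=\infty$. By Proposition~\ref{prop:cond}, the conditional law of $\sum_iK_i$ is a known one-parameter exponential family. It therefore also provides confidence intervals which are valid for every $n$ and over the whole of $\cG$. For hard spheres of diameter $R$ there is no clique, and \eqref{eq:est} is the ordinary likelihood equation given the collars. In general $q$ has no closed form, and we do not study its numerical evaluation.

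The main part of the theorem is (iv). It concerns the full model $\cG$, and does not exclude better estimators in smooth or isotropic submodels.

\section{The Poisson case}\label{sec:poisson}

Let $P$ be the Poisson process of intensity $\beta$, seen as a point of $\cG$. We first recall the classical bound. Let $\cF$ be the space of measurable, translation invariant functions $F$ of finite configurations, with $F(\emptyset)=0$, such that $\nabla_uF(\bx)=F(\bx\cup u)-F(\bx)$ is bounded and depends on $\bx$ only through $\bx_{B(u,R)}$. If $F(\{0\})=1$, the conditional intensities $\beta\exp(t\nabla_uF)$ form a submodel with parameter $\beta e^t$. Its Fisher information per unit volume at $t=0$ is
\[
s^2(F)=\lim_{n\to\infty} n^{-d}\Var F(\bX_{\Lambda_n}).
\]
The limit exists because, adding the points in lexicographic order, $F(\bX_{\Lambda_n})$ is a sum over unit cubes of finitely dependent variables, stationary away from the boundary. The classical semi-parametric bound is $\beta^2/I$, where
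\[
I=\inf\{s^2(F):\ F\in\cF,\ F(\{0\})=1\}.
\]

\begin{theorem}\label{thm:poisson}
(i) For every $\beta>0$ we have $J<I$. Moreover, there is $I'\in[J,I)$ such that, for every $\delta>0$ and all estimators $\widetilde\beta_n$,
\[
\liminf_{n\to\infty}\ \sup_{Q\in\cG:\ \sup|\lambda_Q-\beta|\leq\delta}\cR_n(\widetilde\beta_n,Q)\geq\E\varphi\big(\beta\G/\sqrt{I'}\big).
\]
(ii) As $\beta\to\infty$,
\[
\beta^2/J\sim\sigma^2\sim\beta e^{\beta b_R},\qquad\text{whereas}\qquad
\beta^2/I=\exp\{(2^{-d}+o(1))\beta b_R\}.
\]
\end{theorem}

The least favourable processes used for Theorem~\ref{thm:main}(iv) have very strong interactions on certain configurations. Part (i) shows that the classical bound already fails for uniformly small interactions. By (ii), in the plane the optimal variance is roughly the fourth power of that bound. The classical calculation suggests that empty balls of diameter $R$ suffice to learn $\beta$. In fact empty balls of radius $R$ are needed, and at high intensity the ratio estimator extracts essentially all the available information.

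\appendix

\section{Proof of Theorem~\ref{thm:main}(i)--(iii)}

(i) Take $m$ disjoint cells of side $\ell$ in a bounded set $\Lambda$, and let $\cH=\sigma(\bY,\sum_i\cT(\bZ_i))$. Then $\cT(\bX_\Lambda)$ is $\cH$-measurable. By \eqref{eq:rank} so is $K(\bX_\Lambda)-\sum_iK_i$, because $\sum_i\rk\cT(\bZ_i)=\rk\sum_i\cT(\bZ_i)$ almost surely. Proposition~\ref{prop:cond} gives
\begin{equation}\label{eq:A1}
\Var K(\bX_\Lambda)\geq\E\Var\Big(\sum_iK_i\,\Big|\,\cH\Big)\geq m\ell^dJ_\ell .
\end{equation}
If $\Lambda$ is itself a cell, its statistic $S'$ is $\cH$-measurable, and
\begin{equation}\label{eq:A2}
v_\theta(S')\geq\E\Big[\Var\Big(\sum_iK_i\,\Big|\,\cH\Big)\,\Big|\,S'\Big]\geq\E\Big[\sum_iv_\theta(S_i)\,\Big|\,S'\Big].
\end{equation}
Hence $L^dJ_L\geq\lfloor L/\ell\rfloor^d\ell^dJ_\ell$, and $J_\ell$ converges to its supremum.

Let $U=N_{D^\circ}-\beta V_{D^\circ}$. Adding an isolated point in $D^\circ$ leaves $S$ unchanged and increases $K$ by one. The GNZ formula thus gives $\E(U\mid S)=0$ and $\E(UK)=\beta p|D^\circ|$. By the Cauchy--Schwarz inequality, $\ell^dJ_\ell\geq(\beta p|D^\circ|)^2/\Var U$. Letting $\ell\to\infty$ yields $J\geq\beta^2/\sigma^2$.

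(ii) and (iii). Call $\ell$ \emph{admissible} if $P$ is ergodic under $\ell\Z^d$. If $\ell$ is not admissible, the translations have an eigenfunction in $L^2(P)$ with a nonzero frequency in $\ell^{-1}\Z^d$. As $L^2(P)$ is separable, this excludes only countably many $\ell$.

Fix an admissible $\ell$, tile a cube of side $k\ell$ with cells of side $\ell$, and put
\[
e_k(Q)=\E_Q\Big|J_\ell(P)-(k\ell)^{-d}\sum_iv_\theta(S_i)\Big|,\qquad\theta=\log\beta(Q).
\]
By the ergodic theorem, $e_k(P)\to0$. For fixed $k$, we have $e_k(Q)\to e_k(P)$ uniformly on $\cU_r(P)$ as $r\to\infty$, since $v_\theta$ is bounded and Lipschitz in $\theta$. Fill each cell of side $\ell_n$ with cubes of side $k\ell$, up to a vanishing fraction of its volume. With $\mathcal V_n=\mathcal V_n(\theta)$, inequality \eqref{eq:A2} and convexity give
$\E_Q(J_\ell(P)-n^{-d}\mathcal V_n)_+\leq e_k(Q)+o(1)$, uniformly in $Q$. Consequently
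\begin{equation}\label{eq:A3}
\lim_{r\to\infty}\limsup_{n\to\infty}\sup_{Q\in\cU_r(P)}Q(\mathcal V_n<jn^d)=0\qquad\text{for all }j<J .
\end{equation}
Since $\E_P\mathcal V_n\leq Jn^d$, it also follows that $n^{-d}\mathcal V_n\to J$ in $P$-probability.

Now condition on the statistics $S_i$ of the cells of side $\ell_n$, on the event $\mathcal V_n\geq jn^d$ with $j>0$. The $K_i$ lie in $[0,c\ell_n^d]$, and $\ell_n^d=o(\mathcal V_n^{1/2})$. By the Berry--Esseen theorem, the conditional law of $\mathcal V_n^{-1/2}\sum_i(K_i-m_\theta(S_i))$ tends to $\mathcal N(0,1)$. Moreover $\partial_\theta m_\theta=v_\theta$ and $|\partial_\theta v_\theta|\leq c\ell_n^dv_\theta$. Hence, for $\theta'=\theta+t\mathcal V_n^{-1/2}$ with $t$ bounded,
\[
\mathcal V_n(\theta')\sim\mathcal V_n,\qquad\sum_i(m_{\theta'}-m_\theta)(S_i)=(t+o(1))\mathcal V_n^{1/2}.
\]
By monotonicity, \eqref{eq:est} has a unique solution with probability tending to one, and the conditional law of $\mathcal V_n^{1/2}(\widehat\theta_n-\theta)$ tends to $\mathcal N(0,1)$. All these estimates are uniform in $Q\in\cG$ and in the conditioning. This proves (ii). Together with \eqref{eq:A3}, it bounds the left side of (iii) by $\E\varphi(\beta\G/\sqrt j)$ for each $0<j<J$. The reverse inequality follows from (ii). \qed

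\section{Proof of Theorem~\ref{thm:main}(iv)}

We may assume $J<\infty$. We first identify the least favourable direction in one cell. We then produce it by averaging over hidden spins, and imitate the spins by oscillating interactions. Lemma~\ref{lem:pin} in Appendix~\ref{app:pin} turns independent cells into elements of $\cG$.

We use the H\'ajek--Le Cam theorem in the following form \cite[Theorem 3.11.5]{VW}. Suppose that $\log\dd P_{n,h}/\dd P_{n,0}=h\Delta_n-h^2\iota/2+o_P(1)$ for $h\in\R$, with $\Delta_n\to\mathcal N(0,\iota)$ under $P_{n,0}$ and $\iota>0$. Then all randomized estimators $\widetilde h_n$ satisfy
\begin{equation}\label{eq:LAM}
\sup_{\mathcal I\subset\R\text{ finite}}\liminf_{n\to\infty}\max_{h\in\mathcal I}\E_{n,h}\varphi\big(\beta(\widetilde h_n-h)\big)\geq\E\varphi(\beta\G/\sqrt\iota).
\end{equation}

\subsection{Additive functions}

Fix a collar $\by$. An \emph{anchor} of $\bx\subset D^\circ$ is a point of $\bx$ within distance $R$ of $\by$. Add to the graph of $\bx$ two extra vertices, joined to each other and to every anchor. Consider the blocks of this graph, that is, its maximal $2$-connected subgraphs and its bridges. One block contains the extra vertices and all the anchors. The points of $\bx$ in it form the \emph{core}, and the other blocks are called \emph{free}.

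The \emph{pieces} of $\bx$ are its free blocks and, if it is nonempty, its core. The \emph{items} of a piece are its cliques together with, for the core, the anchors. Each clique of $\bx$ belongs to exactly one piece. The \emph{type} of a clique is its shape, and the type of an anchor is its position. We write $[C]$ for the set of types of the items of a piece $C$; almost surely these types are distinct. A function of $\bx$ is \emph{additive} if it has the form
\begin{equation}\label{eq:add}
\text{constant}+\sum_{C\text{ piece of }\bx}F([C])
\end{equation}
with $F$ measurable. Note that $[C]$ tells whether $C$ is the core.

The blocks and cut vertices of a graph form a forest. So if $\bx$ has a free block, it has a free block $C$ with a point $v$ such that $C\setminus v$ meets no other block. Deleting $C\setminus v$ removes the piece $C$ and leaves the others unchanged. We call this \emph{peeling}.

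\begin{lemma}\label{lem:proj}
Let $\ell$ be admissible and let $\mu$ be the law of $\bX_D$. There are additive functions $\phi_\by$ such that $\int\Var_{\gamma_\by}(n(\bx)-\phi_\by(\bx))\,\mu(\dd\by)\leq\ell^dJ$.
\end{lemma}

\begin{proof}
With positive probability, no point outside $D$ is within distance $R$ of $D$. Hence $\mu$ is equivalent to the Poisson law restricted to $\{f>0\}$. The conditional law of a cell given its exterior has therefore a density $\rho$ with respect to $\mu$. For two distinct cells and any $M$,
\begin{equation}\label{eq:uac}
P((\bZ_i,\bZ_j)\in A)\leq M\,(\mu\otimes\mu)(A)+P(\rho>M),
\end{equation}
and the last term does not depend on $i,j$.

Let $S^{(2)}(\bz,\bz')=(\by,\by',\cT(\bz)+\cT(\bz'))$. Let $H(\bz,\bz')$ be bounded and symmetric, with $\E_{\mu\otimes\mu}(H\mid S^{(2)})=0$. Define
\[
g(\bz,\by')=\int H(\bz,\bx'\cup\by')\,\gamma_{\by'}(\dd\bx'),\qquad h(\bz)=\int g(\bz,\by')\,\mu(\dd\by').
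\]
Tile a cell of side $k\ell$ with $m=k^d$ cells, with collars $\by_i$, and put $U=m^{-1}\sum_{i<j}H(\bZ_i,\bZ_j)$. By \eqref{eq:uac}, identities valid $\mu\otimes\mu$-almost everywhere apply to each pair of cells. As the $\bZ_i$ are independent given $\bY$, we get $\E(U\mid\cH)=0$.

The Hoeffding decomposition given $\bY$ writes $U$ as $\sum_ih_i$ plus a term of bounded second moment, where $h_i=m^{-1}\sum_{j\neq i}g(\bZ_i,\by_j)$. We claim that $m^{-1}\sum_i\E(h_i-h(\bZ_i))^2\to0$. If $g$ is a finite sum of products of bounded functions of one argument, this is the ergodic theorem. A general bounded $g$ is a bounded limit in measure of such sums, and \eqref{eq:uac} controls the error uniformly in $i,j$. This proves the claim.

Given $\bY$, the pairs $(h_i,h(\bZ_i))$ are independent and centred. Therefore, with the scalar product of $L^2(\mu)$,
\[
\E U^2=m\|h\|^2+o(m),\qquad\E\Big(U\sum_iK_i\Big)=m\langle K,h\rangle+o(m).
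\]
By \eqref{eq:A2}, $\E\Var(\sum_iK_i\mid\cH)\leq m\ell^dJ$. The Cauchy--Schwarz inequality gives $\langle K,h\rangle^2\leq\ell^dJ\|h\|^2$.

Let $\phi$ be the projection of $K$ on the orthogonal complement of the space of all such $h$. Then $\|K-\phi\|^2\leq\ell^dJ$. The symmetric function $\phi(\bz)+\phi(\bz')$ is orthogonal to every $H$, so
\begin{equation}\label{eq:cauchy}
\phi(\bz)+\phi(\bz')=\Phi(\by,\by',\cT(\bz)+\cT(\bz'))\qquad\mu\otimes\mu\text{-a.e.}
\end{equation}
for some $\Phi$. The empty configuration is an atom of $\mu$. Subtracting a constant, we assume $\phi(\emptyset)=0$, and then $\phi(\bz)=\Phi(\by,\emptyset,\cT(\bz))$ almost everywhere.

Let $\bz^-$ be obtained from $\bz$ by peeling a free block $C$, so that $\cT(\bz)=\cT(\bz^-)+\cT(C)$. For small $t\in\R^d$, we have $C+t\subset D^\circ$ and $f(\bz^-)f(C+t)>0$. Once the indices of the points of $C$ and of $v$ are fixed, the map $(\bz,t)\mapsto(\bz^-,C+t)$ is linear and invertible, so it preserves null sets. We may thus apply \eqref{eq:cauchy} to $(\bz^-,C+t)$ and obtain, for almost every such $\bz$,
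\[
\phi(\bz)=\phi(\bz^-)+\Phi(\emptyset,\emptyset,\cT(C)).
\]
When no free block is left, $\cT(\bz)$ is determined by $\by$ and the types of the items of the core. By induction, $\phi(\cdot\cup\by)$ is additive for almost every $\by$. By \eqref{eq:rank}, so is $n(\bx)-K(\bx\cup\by)$. We take for $\phi_\by$ the sum of these two functions.
\end{proof}

\subsection{Hidden spins}

Attach independent uniform spins $\sigma_u\in\R/2\pi\Z$ to the points of $\bx$, and take one more spin $\sigma_*$. A \emph{character} of a clique $T$ is $\exp(\mathrm i\sum_{u\in T}l_u\sigma_u)$, with integer frequencies $l_u$ of sum zero, listed in the lexicographic order of the points. A character of an anchor $u$ is $\exp(\mathrm i(l_u\sigma_u+l_*\sigma_*))$, with arbitrary integers $l_u,l_*$.

An \emph{elementary field} is a sum $\sum_Tb(\text{type of }T)\chi_T$ over all items of $\bx$ of a given cardinality. Here $b$ is real, bounded and measurable, and the characters $\chi_T$ have a given frequency vector. A \emph{field} is a finite complex linear combination of elementary fields. The joint cumulant $\kappa(A_1,\dots,A_k)$ of $k\geq1$ fields, taken over the spins, is a function of $\bx$.

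\begin{lemma}\label{lem:cum}
Let $\gamma'$ be an absolutely continuous law of configurations in $D^\circ$ under which $n(\bx)$ is bounded. The closed span in $L^2(\gamma')$ of the constants and of the cumulants of real fields contains every additive function \eqref{eq:add} with bounded $F$.
\end{lemma}

\begin{proof}
By multilinearity we may use complex fields. We first prove the following fact.

\smallskip
\noindent$(*)$ \emph{The items of any piece can be given characters whose product is $1$, and such that no nonempty proper subproduct is $1$. The joint cumulant of these characters is then $1$.}
\smallskip

The choices of frequencies for which the whole product is $1$ form a lattice. A lattice is not a finite union of kernels of nonzero integer linear maps. So it suffices, for each nonempty proper set $\mathcal A$ of items, to find one element of the lattice whose product over $\mathcal A$ is not $1$.

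If both $\mathcal A$ and its complement contain an anchor, give these two anchors the characters $e^{\pm\mathrm i\sigma_*}$. Otherwise, some point $u$ belongs to items $T\in\mathcal A$ and $T'\notin\mathcal A$. Indeed a free block is connected, and each component of the core contains an anchor.

Suppose that the piece is a free block, and fix a point $a\neq u$ in it. Take $v\in T\setminus u$ and a path from $v$ to $a$ in the block which avoids $u$. Give $T$ the character $e^{\mathrm i(\sigma_u-\sigma_v)}$, and each step $v'\to v''$ of the path the character $e^{\mathrm i(\sigma_{v'}-\sigma_{v''})}$. The product is $e^{\mathrm i(\sigma_u-\sigma_a)}$. In the core, use instead a path from $v$ to some anchor $a$ which avoids $u$, and give that anchor the character $e^{\mathrm i\sigma_a}$. If $T$ is itself an anchor, just give it $e^{\mathrm i\sigma_u}$. The product is then $e^{\mathrm i\sigma_u}$. The paths exist by $2$-connectedness.

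Now do the same for $T'$ and subtract the two choices of frequencies. The whole product becomes $1$, while $\sigma_u$ has frequency $1$ in the product over $\mathcal A$. This proves $(*)$.

The part of a field carried by a free block depends only on differences of spins. By peeling, the parts carried by different pieces are independent, so a cumulant is a sum over pieces. By rational independence, a product of characters equals $1$ if and only if $\sum l_*=0$ and $\sum_T\sum_{u\in T}l_uu=0$. This can be read from the types. Hence every cumulant of fields has the form $\sum_CF([C])$.

Let $g\in L^2(\gamma')$ be orthogonal to the constants and to all cumulants. Define a finite signed measure $\nu$ on nonempty finite sets of types by
\[
\int F\,\dd\nu=\int g(\bx)\sum_CF([C])\,\gamma'(\dd\bx).
\]
We must show that $\nu=0$. If not, let $k$ be the largest cardinality charged by $|\nu|$. Take disjoint sets of types $O_1,\dots,O_k$ from a countable base of open sets, and elementary fields $A_j$ with frequency vectors $l^j$ and coefficients $b_j$ supported in $O_j$. On sets of at most $k$ types, the function $F$ associated with $\kappa(A_1,\dots,A_k)$ vanishes except at the sets $\{t_1,\dots,t_k\}$ with $t_j\in O_j$. There it equals
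\[
\kappa_l(t_1,\dots,t_k)\prod_jb_j(t_j),
\]
where $\kappa_l$ is the joint cumulant of the characters. As the $b_j$ are arbitrary, $\kappa_l\,\dd\nu=0$ on $O_1\times\dots\times O_k$. There are countably many choices of $(O_j,l^j)$. By $(*)$, every piece with $k$ items has $\kappa_l\neq0$ for one of them. So $|\nu|$ does not charge the cardinality $k$, a contradiction.
\end{proof}

A law of configurations in $D^\circ$ is \emph{regular with parameters $(\beta',w')$} if its density is proportional to
\begin{equation}\label{eq:reg}
\beta'^{\,n(\bx)}\prod_{T\subset\bx\text{ clique}}w'(T)\ \prod_{v\in\by}\ \prod_{\emptyset\neq T\subset\bx,\ T\cup v\text{ clique}}w_v(T).
\end{equation}
Here $w'$ and the $w_v$ are measurable with values in $\{0\}\cup[1/M,M]$ for some $M$. The function $w'$ is translation invariant and vanishes on all sufficiently close pairs. No invariance is required of the $w_v$.

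\begin{lemma}\label{lem:mix}
Let $\ell>4R$, let $\phi$ be additive with $\tau=\Var_{\gamma_\by}(n(\bx)-\phi(\bx))<\infty$, and let $\eps>0$. There is a family of laws $p_t$, defined for $t$ near $0$ and differentiable in quadratic mean, with Fisher information in $(0,\tau+\eps]$ at $t=0$ and with the following property. For all $m$ and $t$, the law $p_t^{\otimes m}$ is a limit in total variation of finite mixtures of products of $m$ regular laws. In each product, the factors have the same parameters $(\beta e^t,w')$ and are within $\eps$ of $\gamma_\by$ in total variation.
\end{lemma}

\begin{proof}
Let $\gamma'$ be $\gamma_\by$ conditioned on the event that the points of $\bx$ are more than $1/M$ apart and that $w(T)\in[1/M,M]$ for every clique $T\subset\bx\cup\by$ meeting $\bx$. This law is regular: group the cliques which meet $\by$ according to their first point in $\by$. For large $M$, it is close to $\gamma_\by$ and $\Var_{\gamma'}(n-\phi)<\tau+\eps/2$.

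The conditioning event is stable under deletion of points. On it, $n(\bx)$ is bounded and the density is bounded above and below. Hence $\max_{\bx'\subset\bx}|\phi(\bx')|\in L^2(\gamma')$. By peeling, each term $F([C])$ of $\phi(\bx)$ is a difference of two values $\phi(\bx')$. Truncating $F$ therefore approximates $\phi$ in $L^2(\gamma')$. By Lemma~\ref{lem:cum}, some finite linear combination $\psi$ of cumulants of real fields satisfies $\Var_{\gamma'}(n-\psi)<\tau+\eps/2$.

Let $W_A(\bx)$ be the mean of $e^A$ over the spins. Then
\[
\kappa(A_1,\dots,A_k)=\partial_{s_1}\cdots\partial_{s_k}\log W_{s_1A_1+\dots+s_kA_k}\big|_{s=0}.
\]
Replace all derivatives but the first by finite differences of step $\delta$. The fields are bounded, so the error is $O(\delta)$ uniformly in $\bx$. We obtain real fields $A_g$ and $A'_g$, whose number does not depend on $\delta$, such that
\[
A_g=O(\delta),\qquad\partial_t\sum_g\log W_{A_g+tA_g'}\Big|_{t=0}=-\psi+O(\delta).
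\]
Let $p_t$ be proportional to $e^{tn(\bx)}\prod_gW_{A_g+tA_g'}(\bx)\,\gamma'(\dd\bx)$. For small $\delta$, its Fisher information at $0$ is at most $\tau+\eps$. It is positive, because the scores of $\emptyset$ and of a single point which is not an anchor differ by $1$.

For vectors $\omega_g\in\R^d$ and angles $\alpha_g$, let $\varrho_{\omega,\alpha}(\bx)$ be the value of
\[
e^{tn(\bx)}\exp\sum_g(A_g+tA_g')
\]
when the spins in the $g$-th term are $\sigma_u=\omega_g\cdot u$ and $\sigma_*=\alpha_g$. Let $\bar\varrho_\alpha(\bx)$ be its mean when the $\sigma_u$ are instead uniform, independently over $u$ and $g$. Let $z_{\omega,\alpha}$ and $\bar z_\alpha$ be the integrals of these functions against $\gamma'$.

The frequencies of a clique have sum zero, so its new weight is translation invariant. The factor of an anchor can be included in one of the $w_v$. Hence $\varrho_{\omega,\alpha}\gamma'/z_{\omega,\alpha}$ is regular, with parameters $(\beta e^t,w')$ which do not depend on $\alpha$. It is within $\eps$ of $\gamma_\by$ if $\delta$ and then $|t|$ are small.

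Let the $\omega_g$ be independent centred isotropic Gaussian vectors whose variance tends to infinity. For rationally independent points $u$, the angles $\omega_g\cdot u$ become independent and uniform, as their Fourier coefficients show. So, for almost every $(\bx_1,\dots,\bx_m)$,
\[
\E_\omega\prod_i\varrho_{\omega,\alpha^i}(\bx_i)\longrightarrow\prod_i\bar\varrho_{\alpha^i}(\bx_i).
\]
All these functions are bounded above and below. The cases $m=1,2$ give $z_{\omega,\alpha}\to\bar z_\alpha$ in $L^2$, so the convergence persists after normalization. Finally, draw $\alpha^1,\dots,\alpha^m$ independently with density proportional to $\bar z_\alpha$. By dominated convergence, the resulting mixtures tend to $p_t^{\otimes m}$ in total variation. Each of them is a limit of finite mixtures, since $L^1$ is separable.
\end{proof}

\subsection{End of the proof}

Fix $r\geq1$ and $\eps>0$. Let $\bar\gamma_\by$ be the law of $(\bx-u)\cap\Lambda_r$, where $\bx\sim\gamma_\by$ and $u$ is uniform subject to $u+\Lambda_r\subset D^\circ$. Let $\rho(\bX)$ be the conditional density of $\bX_{\Lambda_r}$ given $\bX_{\Lambda_r^c}$, seen as a random element of $L^1$. The density of $\bar\gamma_\by$ is the conditional expectation, given the configuration outside $D^\circ$, of the average of $\rho(\bX-u)$ over $u$. The mean ergodic theorem extends to $L^1$-valued variables by approximation with simple functions. It gives $\E\|\bar\gamma_\by-P_{\Lambda_r}\|_{TV}\to0$ as $\ell\to\infty$.

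By Lemma~\ref{lem:proj} and Markov's inequality, $\Var_{\gamma_\by}(n-\phi_\by)\leq(1+\eps)\ell^dJ$ with probability at least $\eps/(1+\eps)$. We can thus fix a large admissible $\ell$ and a collar $\by$ for which this bound holds, which avoids $\partial D\cup\partial D^\circ$, and such that
\begin{equation}\label{eq:choice}
\|\bar\gamma_\by-P_{\Lambda_r}\|_{TV}<\frac1{4r},\qquad\frac{d(r+2R)}\ell<\frac1{4r}.
\end{equation}
Lemma~\ref{lem:mix} provides a family $p_t$ with Fisher information at most $(1+2\eps)\ell^dJ$, whose regular laws are within $1/(4r)$ of $\gamma_\by$.

Let $\mathcal I\subset\R$ be finite, $L=\ell n^2$ and $m=(L/\ell)^d$. For each $t=hn^{-d/2}$ with $h\in\mathcal I$, approximate $p_t^{\otimes m}$ within $1/n$ by a finite mixture of products. Apply Lemma~\ref{lem:pin}, with tolerance $n^{-d}$, to all these products at once. This gives finitely many $Q\in\cG$.

They belong to $\cU_r(P)$ for large $n$. Indeed the shift $\xi$ of Lemma~\ref{lem:pin} is asymptotically uniform modulo $\ell$. So $\xi+\Lambda_r$ lies in the interior of a cell with probability at least $1-1/(4r)-o(1)$, and \eqref{eq:choice} gives $\|Q_{\Lambda_r}-P_{\Lambda_r}\|_{TV}\leq3/(4r)+o(1)$.

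The maximal risk of $\widetilde\beta_n$ over these $Q$ is at least its average over each mixture. As $\varphi$ is bounded and uniformly continuous, this average is, up to $o(1)$, the risk for the parameter $\beta(1+hn^{-d/2})$ when the interiors are independent with law $p_t$. In that experiment, $(\bM,\xi)$ is independent of the interiors and its law does not depend on $h$. So $\widetilde\beta_n$ is a randomized estimator based on at most $(n/\ell+2)^d$ independent observations from $p_t$. We apply \eqref{eq:LAM}, with $\iota\leq(1+2\eps)J$, and let $\eps\to0$. \qed

\section{Proof of Theorem~\ref{thm:poisson}}

\emph{Bounds on $I$.} Let $F\in\cF$ with $F(\{0\})=1$, and put $f_j(u_1,\dots,u_j)=\E\nabla_{u_1}\cdots\nabla_{u_j}\nabla_0F(\bX)$. The Fock space isometry, and the Taylor expansion of $\E\nabla_0F$ in the intensity from $\beta$ to $0$ \cite[Chapters 18 and 19]{LP}, give
\[
s^2(F)\geq\sum_{j\geq0}\frac{\beta^{j+1}}{(j+1)!}\int f_j^2,\qquad 1=\sum_{j\geq0}\frac{(-\beta)^j}{j!}\int f_j .
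\]
Since $\nabla_u\nabla_vF=0$ for $\|u-v\|>R$, the function $f_j$ vanishes unless $\{0,u_1,\dots,u_j\}$ has diameter at most $R$. Let $a_j$ be the volume of this set of $j$-tuples, with $a_0=1$. By the Cauchy--Schwarz inequality,
\[
1/I\leq\sum_{j\geq0}\frac{(j+1)\beta^{j-1}a_j}{j!}.
\]
A set of diameter at most $R$ containing $0$ lies in one of finitely many unions of small grid cubes, each union having diameter at most slightly above $R$. The isodiametric inequality gives $a_j\leq c_\eps(2^{-d}b_R+\eps)^j$. So $I>0$, and $\log(1/I)\leq(2^{-d}+o(1))\beta b_R$.

Conversely, the number $F$ of points with no neighbour within $R/2$ belongs to $\cF$. The Poincar\'e inequality gives
\[
I\leq\beta\E(\nabla_0F)^2\leq c\beta(1+\beta)e^{-2^{-d}\beta b_R}.
\]
This proves the statement on $I$ in (ii).

\medskip
\noindent\emph{Proof of (i).} Let $O_0,\dots,O_4$ be the balls of radius $R/100$ centred at $0$, $0.6Re_1$, $0.6Re_2$, $-0.6Re_1$ and $-0.6Re_2$. The indices $1,\dots,4$ are read cyclically. Each $O_0\cup O_i\cup O_{i+1}$ has diameter less than $R$, while opposite balls are more than $R$ apart. For $u\in\bx$, let $\psi_i=\psi_i(u)$ be the indicator that $u+O_i$ contains exactly one point of $\bx$, and call this point $v_i$. Put $\Psi=\sum_{u\in\bx}\psi_0\psi_1\psi_2\psi_3\psi_4$.

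Let $a=P(n(\bX_{O_1})=1)$. Write $\psi_i=a+\bar\psi_i$ for $i\geq1$ and expand the product. This gives $\Psi=\Psi_0+\Psi_1$, where
\[
\Psi_0=\sum_{u\in\bx}\psi_0\Big(a^4+a^3\sum_{i=1}^4\bar\psi_i+a^2\sum_{i=1}^4\bar\psi_i\bar\psi_{i+1}\Big).
\]
The points with $\psi_0=1$ are $R/100$-separated, so $\Psi_0\in\cF$. Also $\Psi_0(\{0\})=a^4(1-4+4)=a^4$. Each term of $\Psi_1$ contains the centred factors of two opposite balls. Given the configuration outside these balls, any $F\in\cF$ is a sum of two functions, each depending on one ball. By the Mecke formula, the covariance of $F$ and $\Psi_1$ per unit volume is zero.

For $F\in\cF$ with $F(\{0\})=1$ and for $\eta>0$, put $F'=(1-\eta a^4)F+\eta\Psi_0$ and $H=F'-\eta\Psi$. Then $F'(\{0\})=1$ and
\[
I':=s^2(H)=(1-\eta a^4)^2s^2(F)+\eta^2s^2(\Psi_1).
\]
We choose $\eta$ small, and then $F$ nearly optimal, so that $0<I'<I$.

Let $t=hn^{-d/2}$. Choose real $\eps_1,\dots,\eps_4$ of equal modulus with product $e^{-\eta t}-1$. Let $\zeta:\R^d\to\{-1,1\}$ be given by independent fair signs on the cubes of a fine grid. The weight
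\[
\beta^{n(\bx)}e^{tF'(\bx)}\prod_{u\in\bx}\prod_{i=1}^4\big\{1+\eps_i\psi_0\psi_i\psi_{i+1}\,\zeta(v_i-u)\zeta(v_{i+1}-u)\big\}
\]
defines a model of range $R$ and parameter $\beta e^t$, with $\sup|\lambda-\beta|=O(|t|^{1/4})$.

View this model as a lattice system on cubes of side $R$. All conditional laws of one cube are within $o(1)$ of the Poisson law, so Dobrushin's coefficient tends to $0$. By his comparison theorem \cite[Theorem 8.20]{Geo}, the Gibbs measure $Q_{t,\zeta}\in\cG$ is unique, and the influence of boundary conditions decays exponentially. Thus its law in $\Lambda_n$ is, uniformly in $\zeta$, within $o(1)$ of that of the finite model on $\Lambda'=[-\sqrt n,n+\sqrt n]^d$.

Let the mesh of the grid tend to $0$, with $n$ fixed. The signs attached to distinct ordered pairs of points become independent. The mean of the double product then tends to
\[
\prod_{u\in\bx}(1+\eps_1\eps_2\eps_3\eps_4\,\psi_0\psi_1\psi_2\psi_3\psi_4)=e^{-\eta t\Psi}.
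\]
The weights lie between $c^{-n(\bx)}$ and $c^{n(\bx)}$. The same computation for two independent configurations shows that the normalizing constant converges in $L^2$. So the mixture over $\zeta$ of the finite models tends in total variation to the law proportional to $e^{tH}P_{\Lambda'}$.

The variable $H(\bX_{\Lambda'})$ is a sum of finitely dependent terms with all exponential moments. After centring and division by $n^{d/2}$, it converges to $\mathcal N(0,I')$ together with its Laplace transform. Hence \eqref{eq:LAM} applies with $\iota=I'$, which gives the lower bound. For each $r$, the $Q_{t,\zeta}$ belong to $\cU_r(P)$ when $n$ is large. Theorem~\ref{thm:main}(iii), with $\varphi$ strictly increasing on $[0,\infty)$, then yields $J\leq I'$.

\medskip
\noindent\emph{End of the proof of (ii).} We have $|B(v,R)\setminus B(0,R)|\geq c\|v\|$ for $\|v\|\leq R$. So \eqref{eq:sigma} gives $\sigma^2=\beta e^{\beta b_R}(1+O(\beta^{1-d}))$, and we know that $\beta^2/J\leq\sigma^2$.

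For the converse we use a theorem of Penrose and Yang \cite[Theorem 1.1(a)]{PY}. After rescaling, it implies that
\[
\Var K(\bX_{B(0,\rho)})\sim\beta e^{-\beta b_R}|B(0,\rho)|\qquad\text{if }\beta\to\infty\text{ and }\rho\geq e^{\beta b_R}.
\]
By \eqref{eq:A1}, $\liminf_{\rho\to\infty}\Var K(\bX_{B(0,\rho)})/|B(0,\rho)|\geq J$ for each $\beta$. Choosing $\rho=\rho(\beta)$ large enough gives $J\leq(1+o(1))\beta e^{-\beta b_R}$. \qed

\section{Auxiliary lemma}\label{app:pin}

The following lemma shows that a translation invariant interaction can build rigid walls which separate independent cells, and which carry almost no information on the parameters.

\begin{lemma}\label{lem:pin}
Let $\by$ be a collar which avoids $\partial D\cup\partial D^\circ$. Let $L>n$ be a multiple of $\ell$, and tile $\Lambda_L$ with cells. For each $a$ in a finite set, let $\bX_a$ be obtained by filling the interiors independently, according to regular laws with common parameters $(\beta_a,w_a)$. Let $\eps>0$.

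There are a random configuration $\bM$ in the collars, whose law does not depend on $a$, and measures $Q_a\in\cG$ with $|\beta(Q_a)-\beta_a|<\eps$, such that $(Q_a)_{\Lambda_n}$ is within $\eps+d(n+6R)/L$, in total variation, of the law of
\[
\big((\bM\cup\bX_a)-\xi\big)\cap\Lambda_n .
\]
Here $\xi$ is uniform on $\Lambda_{L-n}$, and $\bM$, $\bX_a$, $\xi$ are independent.
\end{lemma}

\begin{proof}
\emph{Labels.} Let $O$ be the union of the interiors and $\Lambda^+=[-2R,L+2R]^d$. Choose a finite set $\cL_1\subset\Lambda_L\setminus O$ which contains the copy of $\by$ in each cell, and a finite set $\cL_2\subset\Lambda^+\setminus\Lambda_L$. We require each set to avoid the boundary of its region and to come within $R/4$ of every point of that region. Both regions are connected, since $d\geq2$. So each set has a spanning tree with edges of length at most $R/2$. Join the two trees by one more such edge, and let $j_0$ be its end in $\cL_2$. The elements of $\cL=\cL_1\cup\cL_2$ are the \emph{labels}.

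Let $\eta>0$ be much smaller than $R$, than the hard-core distances of the $w_a$, and than the distances from the labels to each other and to the boundaries of the regions. Let $\delta>0$ be such that $\delta'=n(\cL)\delta<\eta$. Choose disjoint sets $E_j\subset B(0,\eta)$, $j\in\cL$, of positive volume and with positive first coordinate.

\emph{The interaction.} We forbid any three points to have diameter at most $2\eta$. Each point then has at most one other point within distance $\eta$. If it has none, it is \emph{ordinary}. A pair $\{v,v+e\}$ with $e\in E_j$ is a \emph{marker} $(j,v)$, located at $v$. It is a \emph{root} if $j=j_0$.

To each clique $T$ of ordinary points we attach the factor $w_a(T)$. If $j$ is a copy of a point of $\by$, let $w_j$ be the corresponding function in \eqref{eq:reg}, translated to its cell and extended by $1$. To each marker $(j,v)$ with such a label, and each nonempty set $T$ of ordinary points such that $T\cup v$ is a clique, we attach the factor $w_j(T-v+j)$. Each occurrence of one of the following is a \emph{fault}:
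\begin{enumerate}
\item[(a)] two points within distance $\eta$ which do not form a marker;
\item[(b)] a marker $(j,v)$ and a neighbour $j'$ of $j$ in the tree, with no marker of label $j'$ within $\delta$ of $v+j'-j$;
\item[(c)] two markers $(j,v)$, $(j',v')$ with $\|v-v'\|\leq R$, such that $j=j'$ or $\|(v-j)-(v'-j')\|>\delta'$;
\item[(d)] a marker $(j,v)$ and an ordinary point $u$ with $\|u-v\|\leq R/2$ and $u-v+j\notin O$;
\item[(e)] a factor equal to zero.
\end{enumerate}
A root is \emph{good} if no point involved in a fault lies within distance $2\sqrt d(L+4R)$ of it. The number of points in a bounded set is bounded, so one fault spoils at most $b$ roots, for some constant $b$. For $s>0$, give an allowed configuration the weight
\[
\beta_a^{n(\bx)}\times\prod(\text{nonzero factors})\times\exp\{s(\#\text{roots}-b\,\#\text{faults})\}.
\]
This weight is translation invariant and hereditary. Its conditional intensity is bounded, has range $R+2\eta$, and equals $\beta_a$ at the empty configuration. Every translation invariant, hereditary and stable energy of finite range has a stationary Gibbs measure \cite[Section 2.4]{Der}. Fix one, and let $\rho_s$ be the intensity of its good roots.

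\emph{Good roots are dense.} Apply the DLR equation in a large cube $\Delta$, with any allowed boundary condition. The part of the coefficient of $s$ which involves $\Delta$ is at most the number of good roots in $\Delta$ plus $O(|\partial\Delta|)$. It is at least $|\Delta|(L+6R)^{-d}-O(|\partial\Delta|)$ on a fixed set of configurations of positive measure. Such a set is obtained by placing faultless copies of $\cL$, made of markers, at spacing $L+6R$ and away from $\partial\Delta$. The rest of the conditional weight is bounded above and below, uniformly in $s$ and in the boundary condition. Letting $s\to\infty$ and then $\Delta\uparrow\R^d$ gives
\begin{equation}\label{eq:dense}
\liminf_{s\to\infty}\rho_s\geq(L+6R)^{-d}.
\end{equation}

\emph{The configuration near a good root.} Translate a good root to the position $j_0$. By (b), each label $j$ has a marker within $\delta'$ of $j$. Any other marker $(j',v')$ meeting $\Lambda^+$ would be within $R$ of one of these. By (c) it would be within $2\delta'$ of $j'$, and would then make a fault with the first marker of label $j'$. So there is no other marker. By (d), the ordinary points in $\Lambda^+$ are within $\delta'$ of $O$.

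Thus the configuration in $\Lambda_L$ is \emph{perfect}, in the following sense. It has one marker for each label of $\cL_1$. The increments along the tree, starting from the root, are within $\delta$ of those of the labels. All its other points are ordinary, and make no fault with each other or with these markers.

Replacing one perfect configuration by another creates no fault. Indeed (c) cannot occur between markers of the same tree, and the ordinary points are more than $R/2$ away from the markers of $\cL_2$. Nor does it change any factor which involves a point outside $\Lambda_L$. By the GNZ formula, the DLR equation in $\Lambda_L$ holds under the Palm distribution at $j_0\notin\Lambda_L$. Under the Palm distribution of good roots, the configuration in $\Lambda_L$ therefore has density proportional to
\[
\beta_a^{n(\bx)}\prod(\text{factors})\ \mathbf 1\{\bx\text{ is perfect}\}.
\]

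Let $\bM$ consist of markers with labels in $\cL_1$, with independent increments uniform in their balls of radius $\delta$, and independent offsets uniform in the $E_j$. Its law does not depend on $a$. As $\delta\to0$, the last display, seen as a function of the ordinary points, converges in $L^1$ to a constant times the density of $\bX_a$, uniformly in the markers. This follows from the continuity of translations in $L^1$, since the factors and the number of points are bounded. For small $\delta$, the Palm law is thus as close as we wish to that of $\bM\cup\bX_a$, whatever $s$.

\emph{The law in the window.} To a good root at $v$ associate the cube $v-j_0+\Lambda_L$. These cubes are disjoint. Otherwise a corner of one would lie in another, the two trees would share a marker near that corner, and the two roots would make a fault (c). By the Campbell formula, the law of $\bX_{\Lambda_n}$ dominates $\rho_s(L-n)^d$ times the law of the Palm configuration, shifted by $-\xi$ and restricted to $\Lambda_n$. By \eqref{eq:dense}, this mass exceeds $1-d(n+6R)/L$ for large $s$.

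It remains to contract the process by the factor $\varsigma=R/(R+2\eta)$, using the last paragraph with $n/\varsigma$ in place of $n$. The range becomes $R$ and the parameter becomes $\beta_a\varsigma^{-d}$. As $\eta\to0$, the laws of the contracted $\bX_a$ and of the contracted shift converge in total variation to those of $\bX_a$ and $\xi$. The configuration $\varsigma\bM$ stays in the collars, and we take it as the $\bM$ of the statement. Choosing $\eta$, then $\delta$, then $s$, the same for all $a$, completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{And} E.~B. Andersen. Asymptotic properties of conditional maximum-likelihood estimators. \emph{J. Roy. Statist. Soc. B} 32, 1970.
\bibitem{BCC} I.~Ba, J.-F. Coeurjolly and F.~Cuevas-Pacheco. Pairwise interaction function estimation of stationary Gibbs point processes using basis expansion. \emph{Ann. Statist.} 51, 2023.
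\bibitem{Bes} J.~Besag. Spatial interaction and the statistical analysis of lattice systems. \emph{J. Roy. Statist. Soc. B} 36, 1974.
\bibitem{CGKW} J.-F. Coeurjolly, Y.~Guan, M.~Khanmohammadi and R.~Waagepetersen. Towards optimal Takacs--Fiksel estimation. \emph{Spatial Statistics} 18, 2016.
\bibitem{CM} J.-F. Coeurjolly and N.~Morsli. Poisson intensity parameter estimation for stationary Gibbs point processes of finite interaction range. arXiv:1210.4402.
\bibitem{Der} D.~Dereudre. Introduction to the theory of Gibbs point processes. arXiv:1701.08105.
\bibitem{DL} D.~Dereudre and F.~Lavancier. Consistency of likelihood estimation for Gibbs point processes. \emph{Ann. Statist.} 45, 2017.
\bibitem{Geo} H.-O. Georgii. \emph{Gibbs Measures and Phase Transitions}. De Gruyter, 1988.
\bibitem{JK} J.~L. Jensen and H.~R. K\"unsch. On asymptotic normality of pseudo likelihood estimates for pairwise interaction processes. \emph{Ann. Inst. Statist. Math.} 46, 1994.
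\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{LB} M.~N.~M. van Lieshout and A.~J. Baddeley. A nonparametric measure of spatial interaction in point patterns. \emph{Statist. Neerlandica} 50, 1996.
\bibitem{Mase} S.~Mase. Uniform LAN condition of planar Gibbsian point processes and optimality of maximum likelihood estimators of soft-core potential functions. \emph{Probab. Theory Related Fields} 92, 1992.
\bibitem{MW} J.~M{\o}ller and R.~P. Waagepetersen. \emph{Statistical Inference and Simulation for Spatial Point Processes}. Chapman and Hall/CRC, 2004.
\bibitem{PY} M.~D. Penrose and X.~Yang. On the components of random geometric graphs in the dense limit. arXiv:2501.02676.
\bibitem{RK} B.~D. Ripley and F.~P. Kelly. Markov point processes. \emph{J. London Math. Soc.} 15, 1977.
\bibitem{RB} Y.~Ritov and P.~J. Bickel. Achieving information bounds in non and semiparametric models. \emph{Ann. Statist.} 18, 1990.
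\bibitem{RR} J.~M. Robins and Y.~Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16, 1997.
\bibitem{Rue} D.~Ruelle. \emph{Statistical Mechanics: Rigorous Results}. Benjamin, 1969.
\bibitem{VW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\end{thebibliography}

\end{document}
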